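# The Minimax Exponent for a Homogeneous Causal Treatment Effect with Additive Scores and an Unknown Covariate Density

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An additive function of several covariates can be estimated as fast as a function of one. We ask whether the same holds for a homogeneous treatment effect when the propensity and outcome scores follow additive models. The covariate density is bounded above and away from zero, and is otherwise unknown. Let $s$ be the sum of the Hölder smoothness indices of the propensity score and the control mean. For $s<1/2$, one covariate permits the rate $n^{-2s/(2s+1)}$. We prove that with two or more covariates the minimax rate is $n^{-s+o(1)}$, even for densities within any prescribed distance of the uniform density.

More generally, for $k$ covariates and components that each involve $d$ of them, no estimator has a rate exponent above $\min[1/2,\max\{s/d,\,2s/(2s+k)\}]$. This exponent is attained if $k\ge 2d-2s$ or if both smoothness indices are at most one. A two-stage least-squares estimator is $\sqrt n$-consistent under the necessary condition $s\ge d/2$, and asymptotically normal when $s>d/2$. The method also shows that the known rate for variance estimation in additive regression fails without independence of the covariates.

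**KEYWORDS**
additive models; causal inference; dimensionality reduction; minimax lower bounds; regression splines

## 1. Introduction

Causal conclusions from an observational study rest on adjustment for confounders (Rosenbaum and Rubin, 1983). When the treatment effect is homogeneous, the adjustment takes the form of a partially linear regression (Robinson, 1988). Zhang et al. (2023) estimated such an effect by least squares after fitting the mean score $E(Y\mid X)$ and the propensity score $E(A\mid X)$ with splines. They proved asymptotic normality when the mean score is additive, the propensity score is additive on a link scale, and all components are continuously differentiable.

The usual reason to assume additivity is the dimensionality reduction principle of Stone (1985, 1986, 1994): a sum of functions of $d$ variables can be estimated at the $d$-dimensional rate. This principle concerns the scores, which are nuisance parameters here. Does it also hold for the treatment effect?

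Existing work leaves this open. Linear series estimators have a bias governed by a product of two approximation errors (Donald and Newey, 1994; Cattaneo et al., 2018). At low smoothness, differences between close observations give faster rates (Robins et al., 2008). For the closely related problem of estimating an error variance, Aronow and Lopatto (2026) found the minimax exponent with an unstructured regression function and a rough covariate density. Shen et al. (2020) showed that an additive regression permits the one-covariate rate for the variance if the covariates are mutually independent, and they asked what happens otherwise. Ferrere et al. (2026) studied additive models with dependent covariates, but their target was the regression function.

In this paper we show that the principle holds for the threshold of $\sqrt n$-consistency and fails below it. With two or more additive components, a least-squares fit with fewer regressors than observations already has the optimal exponent. In models with interactions, our lower bound is the better of the rates of two simple procedures. One is least squares on the structured sieve. The other ignores the structure and matches observations on all covariates; it attains its rate when the smoothness indices are at most one.

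The main contribution is the lower bound. As in Aronow and Lopatto (2026), we match density-weighted moments on the connected components of the sample and reweight the prior to cancel a normalizing constant. We obtain the matching from a local surjectivity argument, adapted from the theorem of Erdős et al. (1979) on densities of connected subgraphs. This argument accommodates nonlinear links and overlapping components.

Section 2 describes the models and the estimators. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendix.

## 2. Method

### 2.1. Notation and Causal Assumptions

We observe $n$ independent copies of $(A,Y,X)$, where $A\in\{0,1\}$ and $X\in[0,1]^k$. As in Zhang et al. (2023), we assume consistency, mean ignorability and a homogeneous treatment effect $\tau$. Write $\pi(X)=E(A\mid X)$, $m(X)=E(Y\mid X)$ and $\mu(X)=E(Y\mid A=0,X)$. Then
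$$
Y=\mu(X)+\tau A+e=m(X)+\tau\{A-\pi(X)\}+e,\qquad E(e\mid A,X)=0. \tag{1}
$$

Let $\mathcal B$ be a known family of $d$-element subsets of $\{1,\dots,k\}$, called blocks, whose union is $\{1,\dots,k\}$. Additive models have $d=1$, and unstructured models have $d=k$.

Fix $L>0$. The Hölder ball $\mathcal H^\alpha$ consists of the functions on $[0,1]^d$ whose derivatives up to order $r=\lceil\alpha\rceil-1$ are bounded by $L$, and whose derivatives of order $r$ are $(\alpha-r)$-Hölder with constant $L$. Put
$$
\mathcal A^\alpha=\Big\{x\mapsto\sum_{B\in\mathcal B}f_B(x_B):f_B\in\mathcal H^\alpha\Big\}.
$$
For fixed $\alpha,\beta>0$ and $\Lambda>1$, we impose the following conditions.

D1. $X$ has a density $p$ with $1/\Lambda\le p\le\Lambda$.

D2. $|\tau|\le1$ and $E(e^2\mid A,X)\le1$.

D3. $\pi=F(\phi)$ with $\phi\in\mathcal A^\alpha$. The inverse link $F:\mathbb R\to(0,1)$ is known and infinitely differentiable, with $F'>0$.

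D4. In model $\mathcal M_m$ we have $m\in\mathcal A^\beta$. In model $\mathcal M_\mu$ we have $\mu\in\mathcal A^\beta$.

For $d=1$, model $\mathcal M_m$ has the additive scores of Zhang et al. (2023), while $\mathcal M_\mu$ is an additive partially linear model. Since $\mu=m-\tau\pi$, the smoothness of the control mean is
$$
\beta^*=\beta\ \text{ in }\mathcal M_\mu,\qquad \beta^*=\min(\alpha,\beta)\ \text{ in }\mathcal M_m .
$$
Set $s=\alpha+\beta^*$. The minimax risk is $R_n=\inf_{\hat\tau}\sup E|\hat\tau-\tau|$, with the supremum taken over the model in question. Constants $c,C$ do not depend on $n$ or on the law within the model.

### 2.2. Motivation

The following heuristic explains the results. Regress $Y$ on $A$ and on splines with $q$ intervals per axis in each block. The bias is of order $q^{-s}$, so $q$ should be as large as the residual degrees of freedom allow.

With one covariate and piecewise constant splines, we may take $q$ much larger than $n$. About $n^2/q$ pairs still share an interval, and each pair supplies a residual.

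With two additive covariates, each observation is an edge joining an interval of $X_1$ to an interval of $X_2$. When $q$ is much larger than $n$, this graph is a forest with high probability. An additive function fits any responses on a forest exactly, so no residuals remain.

For general blocks, about $n^2q^{-k}$ residual degrees of freedom remain once $q^d$ is much larger than $n$. They come mainly from pairs that are close in all $k$ coordinates. Our lower bound shows that this count limits every estimator when the density is unknown.

### 2.3. Two-Stage Estimation

In constructing the least-squares estimator we may assume $\alpha<d/2$. Otherwise, lower $\alpha$ to a value just below $d/2$ for which $s$ still exceeds $d/2$, enlarging $L$ if necessary.

**Stage 1.** From the first $n_0=\lceil n/\log n\rceil$ observations, obtain $\hat\phi\in\mathcal A^\alpha$ satisfying the following condition.

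C1. Uniformly over the model, $\|\hat\phi-\phi\|_{L_4}^2\le Cn^{-\alpha/d}$ with probability $1-O(1/n)$.

Lemma A.4 constructs such an estimator under D1 and D3.

**Stage 2.** Let $b_1,b_2,\dots$ list bases, over all $B\in\mathcal B$, of the piecewise polynomials in $x_B$ of degree at most $\lceil\max(\alpha,\beta)\rceil$ on the grid of mesh $1/q$. Define
$$
\mathcal S=\operatorname{span}\{F(\hat\phi),\ b_j,\ F'(\hat\phi)b_j:\ j=1,2,\dots\}.
$$
On the remaining $n_1=n-n_0$ observations, let $M$ be the matrix that takes least-squares residuals on $\mathcal S$. In vector notation, the estimator is
$$
\hat\tau^{ls}=\frac{A^\top MY}{A^\top MA}.
$$

**Remark 1.** Using a fitted propensity score as a regressor is an old idea; see Robins et al. (1992). The further regressors $F'(\hat\phi)b_j$ are included because $\pi$ itself is not additive.

We also use the matched-pair estimator, following Robins et al. (2008). Divide $[0,1]^k$ into $q^k$ equal cubes. From each cube containing at least two observations take the first two, $i$ and $i'$, and put
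$$
\hat\tau^{mp}=\frac{\sum(A_i-A_{i'})(Y_i-Y_{i'})}{\sum(A_i-A_{i'})^2}.
$$
Both estimators are truncated to $[-2,2]$, with $0/0=0$.

## 3. Asymptotic Properties

Define
$$
\rho(s)=\min\Big[\frac12,\ \max\Big\{\frac sd,\ \frac{2s}{2s+k}\Big\}\Big].
$$
The second term in the maximum is the larger exactly when $k<2d-2s$.

**Theorem 3.1.** *Assume D1–D4. In either model, for every $\epsilon>0$ there is $c>0$ such that*
$$
R_n\ge c\,n^{-\rho(s)-\epsilon}
$$
*for all large $n$. If $s\ge d/2$ or $k<2d-2s$, the bound also holds with $\epsilon=0$.*

The proof uses standard normal errors and a constant individual effect, except in $\mathcal M_m$ with $\beta>\alpha$, where it uses binary outcomes.

**Theorem 3.2.** *Assume D1–D4, and let $\hat\phi$ satisfy C1. The following hold in either model.*

*(i) If $q$ is the largest integer for which Stage 2 lists at most $n_1/2$ functions, then*
$$
\sup E|\hat\tau^{ls}-\tau|\le Cn^{-\min(1/2,\,s/d)}.
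$$

*(ii) If $s>d/2$ and $q=\lfloor(n/\log n)^{1/d}\rfloor$, then at every law in the model, with $V=A-\pi(X)$,*
$$
\sqrt n(\hat\tau^{ls}-\tau)\to_d N\big(0,\ E(V^2e^2)/\{E(V^2)\}^2\big).
$$

*(iii) If $\max(\alpha,\beta^*)\le1$, $s<k/2$ and $q=\lceil n^{2/(2s+k)}\rceil$, then*
$$
\sup E|\hat\tau^{mp}-\tau|\le Cn^{-2s/(2s+k)}.
$$

Part (iii) is the known close-pair argument, included for completeness. The two theorems give the following conclusion at once.

**Corollary 3.3.** *Under D1–D4, $R_n=O(n^{-1/2})$ if and only if $s\ge d/2$. If $k\ge2d-2s$ or $\max(\alpha,\beta^*)\le1$, then $R_n=n^{-\rho(s)+o(1)}$.*

The last condition always holds for additive models. Table 1 lists some cases.

**Table 1.** Minimax exponents below the $\sqrt n$ threshold.

| Structure | Range | Exponent |
|---|---|---|
| One covariate | $s<1/2$ | $2s/(2s+1)$ |
| Additive, $k\ge2$ | $s<1/2$ | $s$ |
| Pairwise interactions, $k=3$ | $s<1/2$ | $2s/(2s+3)$ |
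| Pairwise interactions, $k=3$ | $1/2\le s<1$ | $s/2$ |
| Pairwise interactions, $k\ge4$ | $s<1$ | $s/2$ |

**Remark 2.** The first two rows show the failure of dimensionality reduction. It occurs for every $\Lambda>1$, so arbitrarily weak dependence suffices. In the third row the optimal estimator does not use the structure at all: ruling out a three-way interaction does not improve the rate.

**Remark 3.** The variance in Theorem 3.2(ii) equals that of Zhang et al. (2023), because $Y-m(X)=\tau V+e$. For their additive scores, $\hat\tau^{ls}$ needs only $\alpha>1/4$ and $\alpha+\beta>1/2$. The corresponding weak inequalities are necessary for uniform $\sqrt n$-consistency. Thus placing additivity on $m$ requires $\alpha\ge1/4$ however smooth $m$ is. Placing it on $\mu$ carries no such requirement.

The same arguments apply to variance estimation.

**Theorem 3.4.** *Let $Y=m(X)+e$, where $m\in\mathcal A^\beta$, D1 holds, and $e\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma^2\le2$. The minimax absolute-error risk for $\sigma^2$ satisfies the bounds of Theorem 3.1 with $s=2\beta$. If $k\ge2d-4\beta$ or $\beta\le1$, this risk is also $O(n^{-\rho(2\beta)})$.*

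**Remark 4.** Take $d=1$, $k\ge2$ and $\beta<1/4$. Shen et al. (2020, Section 4.2.2) obtained the root-mean-square rate $n^{-4\beta/(4\beta+1)}$ for independent covariates. Theorem 3.4 shows that this rate is unattainable under dependence. The exponent falls to $2\beta$, which is that of an equally spaced fixed design (Wang et al., 2008).

## 4. Final Remarks

Additivity preserves the one-dimensional threshold for $\sqrt n$ estimation of a homogeneous effect. Below that threshold, a second covariate removes the polynomial advantage that close pairs give to a random design.

Three limitations remain. First, the constants in the lower bound are not explicit, so we do not identify the factor $n^{o(1)}$. Second, when $k<2d-2s$ and $\max(\alpha,\beta^*)>1$, our bounds do not meet. For the variance with $k=d$, Aronow and Lopatto (2026) show that a different exponent applies in that range. Third, the first-stage estimator of Lemma A.4 is a theoretical construction and is not computationally efficient. Any estimator satisfying C1 can replace it.

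## Appendix

### Proof of Theorem 3.1

We first prove an algebraic lemma and a counting lemma. Proposition A.3 combines them into a comparison of two mixtures, which we then apply to model (1).

**Patterns.** Fix positive integers $J$ and $D$. Let $\mathcal C$ be the disjoint union over $B\in\mathcal B$ of the corner sets $\mathcal C_B=\{0,1\}^B$. Let
$$
\mathcal V=\Big\{v\in[0,1]^{\mathcal C}:\sum_{c\in\mathcal C_B}v_c=1\text{ for every }B\Big\},
$$
and write $v\cdot y=\sum_c v_cy_c$ for $y:\mathcal C\to\mathbb R^2$.

A *pattern* $\mathcal G$ consists of a finite nonempty set $I$ of observations, a finite set $K$ of knots, and maps $\kappa_i:\mathcal C\to K$, $i\in I$, whose images cover $K$. We require $I$ to be connected when observations that share a knot are joined. We also admit the trivial pattern, which has one knot and no observations. An isomorphism is a pair of bijections, of observations and of knots, that respects the maps $\kappa_i$. We fix one representative of each of the finitely many isomorphism classes with $|I|\le J$.

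A pattern is *free* if, for every $(h_i)\in(\mathbb R^2)^I$, there is $y:K\to\mathbb R^2$ such that
$$
v\cdot(y\circ\kappa_i)=h_i\qquad\text{for all }i\in I\text{ and all }v\in\mathcal V. \tag{2}
$$

To each $i\in I$ attach three arguments: a polynomial $g_i$ on $\mathbb R^2$ of degree at most $D$, a point $v_i\in\mathcal V$, and a point $\xi_i\in\mathbb R^{\mathcal C}$. A function of these arguments is *elementary* if it equals
$$
\prod_{i\in I}P_i(\xi_i)\,g_i\{v_i\cdot(y\circ\kappa_i)\} \tag{3}
$$
for some $y:K\to\mathbb R^2$ and some polynomials $P_i$ of degree at most $D$.

Let $\mathbb V_{\mathcal G}$ consist of the linear combinations of elementary functions that are invariant under the permutations of $I$ induced by automorphisms. Its elements are polynomials of bounded degree, so it is finite dimensional. For the trivial pattern it is $\mathbb R$. Put $\mathbb V=\bigoplus_{\mathcal G}\mathbb V_{\mathcal G}$.

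**Schemes.** A *scheme* $\vartheta=(\omega,\zeta,W)$ on the labels $[N]=\{1,\dots,N\}$ consists of

- weights $\omega:[N]\to\mathbb R$;
- values $\zeta:[N]\to\mathbb R^2$;
- a polynomial $W_\lambda$ on $\mathbb R^{\mathcal C}$, of degree at most $D$, for each $\lambda:\mathcal C\to[N]$.

Define $T(\vartheta)\in\mathbb V$ by
$$
T_{\mathcal G}(\vartheta)=\sum_{\ell:K\to[N]}\ \prod_{j\in K}\omega_{\ell(j)}\prod_{i\in I}W_{\ell\circ\kappa_i}(\xi_i)\,g_i\{v_i\cdot(\zeta\circ\ell\circ\kappa_i)\}. \tag{4}
$$
For fixed $N$, this is a polynomial map of $\vartheta$.

Given $\eta\in(0,1)$, let $\mathcal U_N$ be the open set of schemes in which $1<\omega_r<2$ and $|\zeta_r|<1$ for all $r$, and the absolute coefficients of each $W_\lambda-1$ sum to less than $\eta$.

**Lemma A.1.** *There are $N$ and $\vartheta^0\in\mathcal U_N$ such that $T(\mathcal U_N)$ contains a neighborhood of $T(\vartheta^0)$ in $\mathbb V$.*

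*Proof.* First, the vectors $T(\vartheta)$, over all $N$ and all schemes, span $\mathbb V$. Fix a pattern $\mathcal G$ and an elementary function (3). Use $K$ as the label set, and take
$$
\zeta=y,\qquad W_\lambda=\sum_{i\in I}a_iP_i\,1[\lambda=\kappa_i].
$$
Then $T$ is a polynomial in the real variables $(\omega_j)$ and $(a_i)$ with values in the span. Hence each of its coefficients lies in the span.

Consider the coefficient of $\prod_j\omega_j\prod_ia_i$. On a pattern $\mathcal G'$, a contributing term uses each label once and each $a_i$ once, so it is given by an isomorphism from $\mathcal G'$ to $\mathcal G$. The coefficient therefore vanishes on all other representatives. On $\mathcal G$, it is the sum of (3) over automorphisms. Such sums span $\mathbb V_{\mathcal G}$.

Second, define $\vartheta\oplus\vartheta'$ on the disjoint union of the label sets, with $W_\lambda=0$ whenever $\lambda$ takes values in both. Since patterns are connected,
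$$
T(\vartheta\oplus\vartheta')=T(\vartheta)+T(\vartheta').
$$
Also $T(0)=0$, so $T(\vartheta)=\int_0^1dT_{u\vartheta}(\vartheta)\,du$. Thus the ranges of the differentials of $T$ span $\mathbb V$, and finitely many of them suffice. At the direct sum of the corresponding schemes, $dT$ is onto $\mathbb V$.

Fix the resulting $N$. Some minor of $dT$ of order $\dim\mathbb V$ is a nonzero polynomial, so it is nonzero at some $\vartheta^0$ in the open set $\mathcal U_N$. The submersion theorem finishes the proof. □

**The patterns of a sample.** Take as knots the pairs $(B,j)$ with $j\in\{0,\dots,q\}^B$. For $x$ off the grid hyperplanes of mesh $1/q$, let $\kappa_x$ map each $\mathcal C_B$ to the corners of the cell containing $x_B$. Join two sample points if they share a knot. Each connected component is then a pattern.

**Lemma A.2.** *Suppose $q^d\ge n^{1+\delta}$ and $J>1/\delta$, where $\delta>0$. Let $X_1,\dots,X_n$ be independent, with densities bounded by a fixed constant.*

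*(a) The event $\Omega$ that all components have at most $J$ observations has probability tending to one, uniformly over such densities.*

*(b) The expected number of observations in non-free components of size at most $J$ is at most $Cn^2q^{-k}$.*

*Proof.* Call two points $B$-close if they differ by at most $2J/q$ in each coordinate of $B$. Call them close if they are $B$-close for some $B$.

A component with more than $J$ observations contains a sequence of $J+1$ distinct points in which each point after the first is close to an earlier one. The expected number of such sequences is at most $Cn^{J+1}q^{-dJ}\le Cn^{1-\delta J}\to0$. This proves (a).

For (b), consider a component of size at most $J$. For each $B$, divide its observations into $B$-clusters, the classes generated by sharing a knot of block $B$. Members of a $B$-cluster are $B$-close.

Assign a vector to each cluster, and give that value to all knots of block $B$ used by a $B$-cluster. No knot receives two values. The left side of (2) is then the sum of the vectors of the clusters containing $i$, whatever $v$ is. So the component is free if its observation-by-cluster incidence matrix has linearly independent rows.

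Otherwise, take the support of a linear dependence among the rows. For every $B$, each member of this support is $B$-close to another member. A connected component of the support under closeness retains this property. Let it have $r$ points, where $2\le r\le J$, and order them so that each point after the first is close to an earlier one.

The blocks cover all coordinates. Hence each of the $k$ coordinates of the last point is within $2J/q$ of that coordinate of some earlier point. The expected number of such sequences is at most
$$
Cn^rq^{-d(r-2)}q^{-k}\le Cn^2q^{-k}.
$$
Summing over $r$ and multiplying by $J$ proves (b). □

**Comparison of mixtures.** Fix a smooth $\psi\ge0$ supported in $[-1,1]^d$ with $\sum_{j\in\mathbb Z^d}\psi(\cdot-j)=1$. For $\gamma_1,\gamma_2>0$, put $\Gamma=\operatorname{diag}(\gamma_1,\gamma_2)$ and $\gamma=\max(\gamma_1,\gamma_2)$. We consider functions
$$
z(x)=\Gamma\sum_{(B,j)}y_{B,j}\,\psi(qx_B-j),\qquad y_{B,j}\in\mathbb R^2,\quad |y_{B,j}|\le1. \tag{5}
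$$

**Proposition A.3.** *Fix $\delta>0$, $\eta\in(0,1)$ and $D\ge2$. Let $q,\gamma_1,\gamma_2$ depend on $n$, with $q^d\ge n^{1+\delta}$ and $\gamma^{D+1}\le n^{-2}$.*

*Let $f(\cdot\mid z)$, $|z|\le1$, be a fixed family of probability densities that is infinitely differentiable in $z$ as a map into $L_1$. For $0<t\le1$ and large $n$, let $f_t(\cdot\mid z)$ be probability densities such that, uniformly in $t$ and $z$,*
$$
\Big\|f_t-f-t\sum_{|\nu|\le D}c_\nu(z)\gamma_1^{\nu_1}\gamma_2^{\nu_2}\partial_z^\nu f\Big\|_{L_1}=O(n^{-2}). \tag{6}
$$
*The functions $c_\nu$ may depend on $n$ and $t$, but their derivatives of orders $0,\dots,D+1$ are uniformly bounded. Put $h_t=\sup_z\|\sqrt{f_t}-\sqrt f\|_{L_2}$.*

*Then there are $t_0,C>0$ with the following property. For $t\le t_0$ and large $n$, there are two priors on pairs $(p,z(\cdot))$, with $z(\cdot)$ of the form (5) and*
$$
\frac{1-\eta}{1+\eta}\le p\le\frac{1+\eta}{1-\eta}.
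$$
*Draw $n$ observations with $X\sim p$, using the response density $f_t\{\cdot\mid z(X)\}$ under the first prior and $f\{\cdot\mid z(X)\}$ under the second. The two mixture laws are at total variation distance at most $o(1)+Ch_t\,nq^{-k/2}$.*

*Proof.* Fix $J>1/\delta$, and take $N$ and $\vartheta^0=(\omega^0,\zeta^0,W^0)$ from Lemma A.1. They do not depend on $n$.

*Step 1: the prior of a scheme.* Let $\vartheta\in\mathcal U_N$. Let $v(x)\in\mathcal V$ collect the values $\psi(qx_B-j)$ at the knots $\kappa_x(\mathcal C)$. For a labeling $\ell$ of all grid knots by $[N]$, define
$$
z_\ell(x)=\Gamma\{v(x)\cdot(\zeta\circ\ell\circ\kappa_x)\},\qquad
\bar p_\ell(x)=W_{\ell\circ\kappa_x}\{\gamma v(x)\},\qquad
p_\ell=\bar p_\ell\Big/\!\int\bar p_\ell .
$$
Then $z_\ell$ has the form (5), $|z_\ell|\le1$ for large $n$, and $|\bar p_\ell-1|<\eta$.

Give $\ell$ prior mass proportional to $(\int\bar p_\ell)^n\prod_j\omega_{\ell(j)}$. With responses $o_i$ drawn from $f$, the mixture density is proportional to
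$$
\sum_\ell\prod_j\omega_{\ell(j)}\prod_{i=1}^n\bar p_\ell(x_i)f\{o_i\mid z_\ell(x_i)\}. \tag{7}
$$
This expression factors over the components of the sample, with an additional factor $\sum_r\omega_r$ for each unused knot.

*Step 2: the second scheme.* For $\lambda:\mathcal C\to[N]$, let $U_{\lambda,\nu}$ be the Taylor polynomial of degree $D$ at zero of
$$
\xi\mapsto W^0_\lambda(\xi)\,c_\nu\big[\gamma^{-1}\Gamma\{\xi\cdot(\zeta^0\circ\lambda)\}\big].
$$
Its coefficients are bounded uniformly in $n$ and $t$.

Define $T^*$ as follows. On non-free patterns, put $T^*_{\mathcal G}=T_{\mathcal G}(\vartheta^0)$. On free patterns, use (4) for $\vartheta^0$, but replace each factor $W^0_\lambda(\xi_i)g_i$ by
$$
W^0_\lambda(\xi_i)\,g_i+t\sum_{|\nu|\le D}U_{\lambda,\nu}(\xi_i)\,\partial^\nu g_i , \tag{8}
$$
evaluated at the same point.

We claim that $T^*\in\mathbb V$. By Lagrange interpolation, each $\partial^\nu$ acts on polynomials of degree at most $D$ as a fixed linear combination of translations. So on a free pattern, $T^*_{\mathcal G}$ is a linear combination of functions
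$$
\prod_iP_i(\xi_i)\,g_i\{v_i\cdot(y\circ\kappa_i)+h_i\}.
$$
By (2), the translations $h_i$ can be absorbed into $y$, so these functions are elementary. Invariance under automorphisms follows by reindexing the sum over $\ell$. This proves the claim.

Moreover, $T^*-T(\vartheta^0)=O(t)$ uniformly in $n$. By Lemma A.1, there is a fixed $t_0$ such that, for $t\le t_0$, some $\vartheta^1\in\mathcal U_N$ satisfies
$$
T(\vartheta^1)=T^*. \tag{9}
$$

Let $P_0$ be the mixture built from $\vartheta^0$ and $f_t$. Let $P_1$ be the mixture built from $\vartheta^1$ and $f$. Define an intermediate law $P_*$ like $P_0$, except that observations in non-free components of size at most $J$ receive their responses from $f$.

*Step 3: $P_0$ and $P_*$.* These laws have the same joint distribution of the labeling and the covariates. Condition on both, and use the subadditivity of squared Hellinger distance over products. Lemma A.2(b) bounds the squared Hellinger distance by $Ch_t^2n^2q^{-k}$. Hence
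$$
\mathrm{TV}(P_0,P_*)\le Ch_t\,nq^{-k/2}.
$$

*Step 4: $P_*$ and $P_1$.* Let $Q_*$ and $Q_1$ be their unnormalized densities, as in (7), and fix covariates in $\Omega$. Unused knots contribute equal factors, by (9) for the trivial pattern.

Let $g_o$ be the Taylor polynomial of degree $D$ at zero of $y\mapsto f(o\mid\Gamma y)$. For bounded $y$, the remainder and its derivatives up to order $D$ have $L_1$ norm $O(\gamma^{D+1})=O(n^{-2})$. At $\xi=\gamma v$, the Taylor remainder for $U_{\lambda,\nu}$ is also $O(n^{-2})$.

Consider a component with pattern $\mathcal G$, and set $g_i=g_{o_i}$, $v_i=v(x_i)$ and $\xi_i=\gamma v(x_i)$. Its factor in $Q_1$ is $T_{\mathcal G}(\vartheta^1)$, up to an error of $L_1$ norm $O(n^{-2})$ in the responses. By (6) and (8), its factor in $Q_*$ is $T^*_{\mathcal G}$, up to an error of the same order. These bounds are uniform, since the number of terms is bounded and $\mathcal U_N$ is bounded.

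By (9), the two factors differ by $O(n^{-2})$ in $L_1$. Each has integral at least $(1-\eta)^J$. Multiplying over at most $n$ components gives
$$
\|Q_1-Q_*\|_{L_1}\le\{(1+Cn^{-2})^n-1\}\,\|Q_*\|_{L_1},
$$
where the norms are over the responses.

Integrate over the covariates in $\Omega$ and normalize. The laws $P_1(\cdot\mid\Omega)$ and $P_*(\cdot\mid\Omega)$ are then at distance $O(1/n)$. By Lemma A.2(a), $\mathrm{TV}(P_1,P_*)\to0$. Together with Step 3, this proves the proposition. □

**Application to model (1).** Choose $\eta$ with $(1+\eta)/(1-\eta)\le\Lambda$, and put
$$
q=\big\lceil\max\{n^{(1+\delta)/d},\ n^{2/(2s+k)}\}\big\rceil .
$$
For a small constant $c_0\le1$, a coordinate of (5) with amplitude $c_0q^{-\alpha}$ lies in $\mathcal A^\alpha$, and likewise for $\beta$. This follows by rescaling, since boundedly many summands are nonzero at each point. The amplitudes below decay polynomially in $n$, so we may fix $D\ge2$ with $\gamma^{D+1}\le n^{-2}$.

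Write $w(1\mid z_1)=F(z_1)$ and $w(0\mid z_1)=1-F(z_1)$, and let $\varphi$ be the standard normal density.

*Case 1: model $\mathcal M_\mu$, or model $\mathcal M_m$ with $\beta\le\alpha$.* Take $\gamma_1=c_0q^{-\alpha}$, $\gamma_2=c_0q^{-\beta}$ and $\Delta=t\gamma_1\gamma_2$. Put $\tilde a=a$ in $\mathcal M_\mu$ and $\tilde a=a-F(z_1)$ in $\mathcal M_m$. Define
$$
f(a,y\mid z)=w(a\mid z_1)\varphi(y-z_2),\qquad
f_t(a,y\mid z)=w(a\mid z_1)\varphi(y-z_2-\Delta\tilde a).
$$
These give laws in the model with $\tau=0$ and $\tau=\Delta$, respectively, and $h_t\le\Delta/2$. Taylor's theorem in $L_1$ gives
$$
f_t-f=\sum_{r=1}^{D-1}\frac{\Delta^r}{r!}\,\tilde a^r\,\partial_2^rf+O(\Delta^D),\qquad \Delta^D\le n^{-2}.
$$
The functions $w$ and $\partial_1w$ form a basis of the functions on $\{0,1\}$, because their determinant is $F'(z_1)>0$. Thus $\tilde a^rw=c_{r0}(z_1)w+c_{r1}(z_1)\partial_1w$ with smooth coefficients, and
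$$
\Delta^r\tilde a^r\partial_2^rf=t(t\gamma_1)^{r-1}\big(\gamma_1c_{r0}+c_{r1}\gamma_1\partial_1\big)\gamma_2^r\partial_2^rf .
$$
This verifies (6).

*Case 2: model $\mathcal M_m$ with $\beta>\alpha$.* Take $\gamma_1=\gamma_2=c_0q^{-\alpha}$ and $\Delta=t\gamma_1^2$. For $y\in\{-1,1\}$ and $\pi=F(z_1)$, define
$$
f^{\tau}(a,y\mid z)=\tfrac12w(a\mid z_1)\{1+y\tau(a-\pi)\}
=\tfrac12\{w(a\mid z_1)+y\tau(2a-1)\pi(1-\pi)\}.
$$
This law satisfies (1) with $m=0$. Under the monotone coupling of the potential outcomes, the individual effect is independent of $X$.

Let $f=f^{1/2}$ and $f_t=f^{1/2+\Delta}$. All probabilities are bounded below for large $n$, so $h_t\le C\Delta$. Direct differentiation gives
$$
f_t-f=-\Delta\,\pi(1-\pi)\,\partial_\pi^2f,\qquad
\partial_\pi^2=(F')^{-2}\partial_1^2-F''(F')^{-3}\partial_1 .
$$
So (6) holds with no remainder.

*Conclusion.* In both cases $\Delta=tc_0^2q^{-s}$, and the choice of $q$ gives $h_t\,nq^{-k/2}\le Ct$. Fix a small $t$. By Proposition A.3, the two mixtures are at distance at most $1/2$ for large $n$. The sum of the two Bayes risks of any estimator is at least $\Delta(1-\mathrm{TV})$. Therefore
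$$
R_n\ge\Delta/4\ge c\,n^{-\max\{(1+\delta)s/d,\ 2s/(2s+k)\}}.
$$
Since $\delta$ is arbitrary, this proves the theorem for $s<d/2$. If $k<2d-2s$, a small fixed $\delta$ makes the second term the maximum, so no $\epsilon$ is needed.

Finally, take the normal laws of Case 1 with $p=1$, $z=0$ and $\Delta=n^{-1/2}$. They belong to the model for all $\alpha,\beta$. Their $n$-fold products are at distance at most $1/2$, so $R_n\ge n^{-1/2}/4$. This covers $s\ge d/2$. □

### Proof of Theorem 3.2

We first show that C1 can be met. The construction is a minimum distance estimator in the spirit of Yatracos (1985). Norms of functions are with respect to Lebesgue measure, and $|S|$ is the volume of $S$.

**Lemma A.4.** *Under D1 and D3 with $\alpha<d/2$, there is an estimator $\hat\phi\in\mathcal A^\alpha$, based on $n_0$ observations, that satisfies C1.*

*Proof.* Put $q_0=\lceil n_0^{1/(2\alpha+d)}\rceil$ and $\epsilon_n^2=q_0^d\log n/n_0$, so that $q_0^{-\alpha}\le\epsilon_n$.

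A *piece* is a function of some $x_B$ supported on one cell of mesh $1/q_0$. On that cell it is a polynomial of degree at most $\lceil\alpha\rceil$ in the rescaled coordinates, with coefficients in $n^{-1}\mathbb Z\cap[-n,n]$. Let $\mathcal E_r$ consist of the sets $\{G>t\}$, where $G$ is a sum of $r$ pieces and $t\in[1/n,n]$ is an integer power of two. There are at most $n^{Cr}$ such sets.

Put $\lambda_r=r\log n/n_0$, and let $\mathbb P_0$ be the empirical measure of the first-stage sample. By Bernstein's inequality, D1 and a union bound, there is $C_0$ such that, with probability $1-O(1/n)$,
$$
|\mathbb P_0\{(A-\pi)1_S\}|\le C_0\big(\sqrt{|S|\lambda_r}+\lambda_r\big),\qquad
|S|\le C_0(\mathbb P_0S+\lambda_r) \tag{10}
$$
for all $r\ge1$ and $S\in\mathcal E_r$.

Fix a finite $n^{-2}$-net of $\mathcal A^\alpha$ in supremum norm. Let $\hat\phi$ be its first element for which the first inequality in (10) holds for all $r$ and $S$, with $F(\hat\phi)$ in place of $\pi$ and $2C_0$ in place of $C_0$. Put $\hat\phi=0$ if there is none. On the event (10), such an element exists for large $n$. We work on that event.

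Let $u=\phi-\hat\phi$. Suppose $u\ge t/2$ throughout a nonempty set $S\in\mathcal E_r$, or $u\le-t/2$ throughout it. Then $t\le C$. Since $F'$ is bounded below on bounded sets, $t\,\mathbb P_0S\le C(\sqrt{|S|\lambda_r}+\lambda_r)$. The second inequality in (10) now gives
$$
|S|\le C\lambda_r/t^2. \tag{11}
$$

Group the terms of the Hoeffding decomposition of $u$ under Lebesgue measure to write $u=\sum_Bu_B(x_B)$. Orthogonality gives $\|u_B\|_2\le\|u\|_2$. Each $u_B$ is a finite signed sum of partial integrals of $u$, so its $\alpha$-Hölder norm is bounded. Rounding local Taylor polynomials gives functions $\tilde u_B$, with one piece per cell, such that $\|u_B-\tilde u_B\|_\infty\le C\epsilon_n$.

Let $t$ be a power of two with $C_1\epsilon_n\le t\le\|u\|_\infty$, where $C_1$ is large. Let $G$ be the sum of those pieces of the $\tilde u_B$ whose supremum norm exceeds $t/(4|\mathcal B|)$. Then $\|u-G\|_\infty\le t/2$. By equivalence of norms on polynomials of fixed degree, the number $r$ of these pieces satisfies
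$$
r\le Cq_0^d\,(\|u\|_2^2+\epsilon_n^2)/t^2 .
$$
We have $\{u>2t\}\subset\{G>t\}\subset\{u>t/2\}$, and likewise for $-u$ and $-G$. Hence (11) gives
$$
|\{|u|>2t\}|\le C\epsilon_n^2(\|u\|_2^2+\epsilon_n^2)/t^4 .
$$
Summing over the $O(\log n)$ values of $t$ and using $\|u\|_2\le\|u\|_4$, we obtain
$$
\|u\|_4^4\le C\epsilon_n^4+C(\log n)\,\epsilon_n^2(\|u\|_4^2+\epsilon_n^2).
$$
Thus $\|u\|_4^2\le C\epsilon_n^2\log n$. This is $O(n^{-\alpha/d})$, because $2\alpha/(2\alpha+d)>\alpha/d$. □

*Part (i).* Condition on a first-stage sample for which the bound in C1 holds. The other samples contribute $O(1/n)$ to the risk, by truncation. We have $q^d\asymp n$ and
$$
\pi=F(\hat\phi)+F'(\hat\phi)(\phi-\hat\phi)+O\{(\phi-\hat\phi)^2\}.
$$
The function $\phi-\hat\phi$ is uniformly within $Cq^{-\alpha}$ of the span of the $b_j$. So the $L_2$ distance from $\pi$ to $\mathcal S$ is at most $Cq^{-\alpha}$.

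The distance from $\mu$ to $\mathcal S$ is at most $Cq^{-\beta^*}$. This is immediate in $\mathcal M_\mu$, and it follows from $\mu=m-\tau\pi$ in $\mathcal M_m$. By D1, the second-stage vectors therefore satisfy
$$
E\|M\pi\|^2\le Cnq^{-2\alpha},\qquad E\|M\mu\|^2\le Cnq^{-2\beta^*}. \tag{12}
$$

Before truncation,
$$
\hat\tau^{ls}-\tau=\frac{\pi^\top M\mu+V^\top M\mu+A^\top Me}{A^\top MA}. \tag{13}
$$
The Cauchy–Schwarz inequality and (12) give $E|\pi^\top M\mu|\le Cnq^{-s}$. Conditioning on the covariates gives $E(V^\top M\mu)^2\le E\|M\mu\|^2$. Conditioning also on the treatments gives $E(A^\top Me)^2\le n$.

Given the covariates, the denominator has mean at least
$$
\sum_iM_{ii}\pi_i(1-\pi_i)\ge c\operatorname{tr}M\ge cn_1/2 .
$$
Its conditional variance is at most $C\{\operatorname{tr}(M^2)+\|M\pi\|^2\}\le Cn$, because the $V_i$ are independent, centered and bounded. So the denominator exceeds a constant multiple of $n$ with probability $1-O(1/n)$. Thus
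$$
E|\hat\tau^{ls}-\tau|\le C(q^{-s}+n^{-1/2}),
$$
which proves (i).

*Part (ii).* The bounds (12) still hold. Now $q^{-s}=o(n^{-1/2})$ and $\operatorname{tr}(I-M)=o(n)$. So the first two terms in the numerator of (13) are $o_P(\sqrt n)$. Also $MA-V=M\pi-(I-M)V$, so
$$
E\|MA-V\|^2\le Cnq^{-2\alpha}+E\operatorname{tr}(I-M)=o(n).
$$
It follows that $A^\top MA/n\to_pE(V^2)$. Conditioning on treatments and covariates shows that $A^\top Me=V^\top e+o_P(\sqrt n)$. Since $n_1/n\to1$, the central limit theorem and Slutsky's theorem prove (ii).

*Part (iii).* Let $N_p$ be the number of pairs. Given the covariates, the pairs are independent. The variable
$$
(A_i-A_{i'})\{Y_i-Y_{i'}-\tau(A_i-A_{i'})\}
$$
has bounded variance and mean $(\pi_i-\pi_{i'})(\mu_i-\mu_{i'})=O(q^{-s})$. The mean of $(A_i-A_{i'})^2$ is bounded below. For $N_p\ge1$, the conditional risk is therefore at most $C(q^{-s}+N_p^{-1/2})$.

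Since $q^k/n\to\infty$, D1 gives $EN_p\asymp n^2q^{-k}$. Multinomial cell counts are negatively associated (Joag-Dev and Proschan, 1983), so increasing functions of distinct counts have nonpositive covariance. Hence $\operatorname{var}(N_p)\le EN_p$. Chebyshev's inequality bounds the risk by $C(q^{-s}+q^{k/2}/n)$, which proves (iii). □

### Proof of Theorem 3.4

For the lower bound, choose $q$ as in the proof of Theorem 3.1 with $s=2\beta$. Put $\gamma_1=\gamma_2=c_0q^{-\beta}$ and $\Delta=t\gamma^2$. Let $f$ and $f_t$ be the densities of $N(z_2,1)$ and $N(z_2,1+\Delta)$, so that $h_t\le C\Delta$. The heat equation and Taylor's theorem in the variance give, in $L_1$,
$$
f_t-f=\sum_{1\le r\le D/2}\frac{(t/2)^r}{r!}\,\gamma^{2r}\partial_2^{2r}f+O(\gamma^{D+1}).
$$
This is (6). Proposition A.3 then yields the lower bound $cq^{-2\beta}$, as before. Comparing $\sigma^2=1$ with $\sigma^2=1+cn^{-1/2}$ at $m=0$ and $p=1$ gives the bound of order $n^{-1/2}$.

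For the upper bound, let $M$ take residuals on the blockwise piecewise polynomials of degree at most $\lceil\beta\rceil$. Choose $q^d\asymp n$ so that $\operatorname{tr}M\ge n/2$. Given the covariates, $Y^\top MY/\operatorname{tr}M$ has bias $\|Mm\|^2/\operatorname{tr}M=O(n^{-2\beta/d})$ and variance $O(1/n)$. This attains the exponent $\rho(2\beta)$ when $k\ge2d-4\beta$.

In the remaining case, $k<2d-4\beta$ and $\beta\le1$. Average $(Y_i-Y_{i'})^2/2$ over the pairs used in Theorem 3.2(iii), and truncate to $[0,2]$. Before truncation, the conditional bias is $O(q^{-2\beta})$ and the conditional variance is $O(1/N_p)$. The bounds on $N_p$ above give the rate $n^{-4\beta/(4\beta+k)}$. □
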